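# Stabilization of LTV systems with unstable instantaneous dynamics by arbitrarily slow variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a linear time-varying system can gain from slow variation. The $n\times n$ system matrix takes values in a set $\mathcal M$, and its total variation over any interval of length $t$ is at most $\mu t+\varrho$. We assume that $\mathcal M$ is connected by Lipschitz paths and satisfies a Hautus-type eigenvector condition, as is the case for static output feedback of a minimal plant. We then find the best exponential rate that can be maintained as $\mu\to0$ within a compact part of $\mathcal M$. It is the infimum over $\mathcal M$ of the mean of the $k$ largest real parts of the eigenvalues. The integer $k$ is a step function of $\varrho$, and the formula holds except possibly at $n-1$ values of $\varrho$. The same formula holds for almost every switched system under arbitrarily large average dwell time, if the chatter bound is free. When all frozen matrices have positive abscissa and the best rate is negative, the optimal margin against perturbations is $e^{-\Theta(1/\mu)}$. Two examples are solved explicitly.

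## 1 Introduction

A basic question about a linear time-varying (LTV) system is what its frozen matrices say about its stability. Uniformly Hurwitz, bounded frozen matrices give a stable system when they vary slowly enough [7, 5, 16], and a spectral abscissa that is negative on average can also suffice [15]. For switched systems, average dwell time plays the role of slow variation [9]. The two theories were joined in [8] through a bound on the total variation that is affine in time.

Liu [11] extended the total variation criterion to perturbed systems with unstable instantaneous dynamics. In that criterion, as in the earlier ones, variation can only count against stability. The paper [11] closes by asking for results that cover variations which are beneficial.

Such variations are known to exist. Fast oscillation can stabilize [12, 14], and so can suitably timed switching among unstable modes [17]. For Brockett's problem of time-varying output feedback [3], Leonov [10] used piecewise constant gains of long period that carry an unstable subspace into a stable one. This gives sufficient conditions in general, and exact ones for low-order plants. These works do not determine what can be achieved in arbitrary dimension when both the admissible matrices and their variation are constrained.

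Here we solve this problem in the slow limit, for the class of trajectories used in [8, 11]. The matrix stays in a set $\mathcal M$, and its variation over an interval of length $t$ is at most $\mu t+\varrho$. There are three results.

1. Suppose $\mathcal M$ is connected by Lipschitz paths and satisfies an eigenvector condition. The best rate that survives as $\mu\to0$, within a compact part of $\mathcal M$, is the infimum of the mean of the $k$ largest real parts of the frozen eigenvalues. The index $k$ marks the first spectral gap that never closes and cannot be crossed with variation less than $\varrho$. At most $n-1$ values of $\varrho$ are excluded.
2. The same formula holds for almost every finite set of two or more modes, when $\varrho$ is free.
3. If every frozen matrix has positive abscissa and the best rate is negative, the optimal robustness margin is exponentially small in $1/\mu$.

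The closest mathematical precedent is due to Bochi and Morris [1, Theorem 3]. They express the lower limit of the lower spectral radius, under perturbations of a matrix set, through the lower spectral radius of an exterior power. Their products are unconstrained, and in general dimension their perturbations enlarge the set. In our problem the set is fixed, the variation is constrained, and the rate is a function of a single frozen spectrum.

We borrow from [1] the use of products $MGM$ to equalize singular values, an idea with roots in [13, 2]. Realizing chains by small controls and dilating a control range are techniques of Colonius and Kliemann [4]. The main new step is a dichotomy under the variation budget: either arbitrary subspaces can be made to meet within the budget, or a family of cones survives every admissible burst.

Section 2 fixes notation. Section 3 presents the assumptions, the index $k$ and three lemmas. Section 4 states, discusses and proves the theorems. Section 5 contains the examples, and Section 6 lists what remains open.

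## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. For $A\in\mathbb R^{n\times n}$, let $a_1(A)\ge\dots\ge a_n(A)$ be the real parts of the eigenvalues, with multiplicity, and set
$$\alpha_k(A):=\frac{a_1(A)+\dots+a_k(A)}{k}.$$
Thus $\alpha_1$ is the spectral abscissa and $\alpha_n(A)=\operatorname{tr}A/n$.

The matrix $A$ has a *gap at* $j<n$ if $a_j(A)>a_{j+1}(A)$. In that case $\mathbb R^n=E_j(A)\oplus F_j(A)$, where the summands are the real spectral subspaces of the first $j$ and the last $n-j$ eigenvalues. The projection $\Pi_j(A)$ onto $E_j(A)$ along $F_j(A)$ is continuous in $A$. On a compact set of matrices with a gap at $j$, there are $C,c>0$ such that
$$\|e^{tA}|_{F_j(A)}\|\,\|e^{-tA}|_{E_j(A)}\|\le Ce^{-ct},\qquad t\ge0.\tag{1}$$
A *$j$-pair* is any pair $(E,F)$ of subspaces of dimensions $j$ and $n-j$.

A *trajectory* is a right-continuous, piecewise absolutely continuous matrix function with left limits and locally finitely many jumps. It is *in* a set if its values and left limits belong to that set. Its total variation on $[a,b]$, jumps included, is $\int_a^b\|dA\|$. We study
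$$\dot x=A(t)x+g(t,x),\tag{2}$$
and $\Phi(t,s)$ denotes the transition matrix for $g=0$.

For an invertible $M$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, put $S_0(M):=0$ and
$$S_i(M):=\log(\sigma_1\cdots\sigma_i)=\log\|\wedge^iM\|.$$
Whenever a compact set $\mathcal K$ of matrices is fixed, $L:=\max_{A\in\mathcal K}\|A\|$.

## 3 On the matrix set $\mathcal M$ and the trajectory $A(t)$

### 3.1 Structural assumptions

Let $\mathcal B$ be a linear space of real $n\times n$ matrices. We say that $\mathcal B$ *couples* $A$ if, for every complex right eigenvector $v$ and every complex left eigenvector $w$ of $A$, some $B\in\mathcal B$ has $w^*Bv\ne0$. The two eigenvectors may belong to different eigenvalues.

**Assumption 1.** Any two points of $\mathcal M$ are joined by a Lipschitz path in $\mathcal M$.

**Assumption 2.** Each $A\in\mathcal M$ is coupled by a space $\mathcal B_A$ such that $A+B\in\mathcal M$ for all sufficiently small $B\in\mathcal B_A$.

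**Remark 1.** Both assumptions hold for
$$\mathcal M=\{A_0+B_0KC_0:K\in\mathcal U\}\tag{3}$$
when $(A_0,B_0,C_0)$ is controllable and observable and $\mathcal U$ is open and connected. Indeed, output feedback preserves minimality, so the Hautus test gives $w^*B_0\ne0$ and $C_0v\neq0$. In particular, $\mathcal M$ may be one-dimensional. The assumptions also hold for every open connected set of matrices.

### 3.2 Slow variation and the index $k(\varrho)$

For $\mu>0$ and $0\le\varrho<\infty$, a trajectory is *$(\mu,\varrho)$-slow* if
$$\int_a^b\|dA\|\le\mu(b-a)+\varrho\qquad\text{for all }a\le b.\tag{4}$$
It is *$(\mu,\infty)$-slow* if (4) holds with some finite $\varrho$. We call $\varrho$ the *burst size*. The case $\varrho=0$ is the classical Lipschitz condition.

**Definition 1.** A rate $\lambda$ is *attainable with burst size* $\varrho$ if there is a compact $\mathcal K\subset\mathcal M$ such that, for every $\mu>0$, some $(\mu,\varrho)$-slow trajectory in $\mathcal K$ satisfies
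$$\limsup_{t\to\infty}\tfrac1t\log\|\Phi(t,0)\|\le\lambda .$$
The infimum of the attainable rates is denoted by $\lambda^*(\varrho)$.

The gap at $j$ is *persistent* if every matrix of $\mathcal M$ has it. In that case a *$j$-connection* is a trajectory in $\mathcal M$ on an interval $[0,T]$ such that
$$\Phi(T,0)E_j(A(0))\cap F_j(A(T))\ne\{0\}.$$
The *threshold* $\varrho_j$ is the infimum of the total variations of $j$-connections, with $\varrho_j=\infty$ if there are none.

**Definition 2.** Let $\varrho\in[0,\infty]$. An index $j<n$ is *$\varrho$-passable* if the gap at $j$ is not persistent, or if it is persistent and $\varrho_j<\varrho$. Let $k(\varrho)$ be the least index that is not $\varrho$-passable, with $k(\varrho)=n$ if all $j<n$ are passable.

The function $k(\varrho)$ is nondecreasing. Its value $k(0)$ is the first persistent gap, which depends only on the frozen eigenvalues.

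### 3.3 Technical results

**Lemma 1.** Suppose $\mathcal B$ couples $A$. There are $\epsilon_A,C_A>0$ with the following property. For $x\ne0$ and $|z|\le\epsilon_A|x|$, there is a smooth $B:[0,1]\to\mathcal B$ with $B(0)=B(1)=0$ and
$$\|B\|_\infty+\|\dot B\|_\infty\le C_A|z|/|x|,$$
such that $\dot\xi=(A+B(t))\xi$ carries $x$ to $e^A(x+z)$ in unit time. For fixed $x$, the function $B$ depends continuously on $z$.

An *$\epsilon$-chain at $A$* of length $N$ is a sequence of nonzero vectors $x_0,\dots,x_N$ with
$$|e^{-A}x_{i+1}-x_i|\le\epsilon|x_i|.$$
If $\mathcal B$ couples $A$ and $\epsilon\le\epsilon_A$, Lemma 1 *realizes* the chain by a trajectory on $[0,N]$ that carries $x_0$ to $x_N$. This trajectory starts and ends at $A$, is $C_A\epsilon$-Lipschitz, and stays in $A+\mathcal B$ within distance $C_A\epsilon$ of $A$.

**Lemma 2.** Fix $A$ and $j<n$. There is $C$ such that, for all small $\epsilon$ and all $j$-pairs $(E,F)$, the following $\epsilon$-chains at $A$ exist with length at most $C/\epsilon$.

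1. If $A$ has a gap at $j$: a chain from some vector of $E$ to any prescribed nonzero $v\in E_j(A)$, and a chain from any prescribed nonzero $w\in F_j(A)$ to some vector of $F$.
2. If $A$ has no gap at $j$: a chain from some vector of $E$ to some vector of $F$.

These two lemmas are proved in the appendices. The next one is a form of the device used in [1].

**Lemma 3.** For every invertible $M$ and $j<n$ there is a $j$-pair $(E,F)$ such that every invertible $G$ with $GE\cap F\ne\{0\}$ satisfies
$$S_j(MGM)\le S_{j-1}(M)+S_{j+1}(M)+S_j(G)+\log2 .$$

*Proof.* Let $E$ be spanned by the first $j$ left singular vectors of $M$, and $F$ by the last $n-j$ right singular vectors. Split off the leading singular term of $\wedge^jM$, so that $\wedge^jM=M'+M''$ with $M'$ of rank one and
$$\|M'\|=\sigma_1\cdots\sigma_j,\qquad\|M''\|=\sigma_1\cdots\sigma_{j-1}\sigma_{j+1}.$$
The condition on $G$ says that $M'(\wedge^jG)M'=0$. Hence
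$$\wedge^j(MGM)=M''(\wedge^jG)(\wedge^jM)+M'(\wedge^jG)M'',$$
and taking norms gives the claim. ∎

## 4 Stabilization by slow variation

**Theorem 1.** Consider either of the following cases.

- **(a)** $\mathcal M$ satisfies Assumptions 1 and 2, and $\varrho\in[0,\infty]$ is not equal to a finite positive threshold $\varrho_j$.
- **(b)** $\varrho=\infty$ and $\mathcal M=\{A_1,\dots,A_m\}$ with $m\ge2$, where $(A_1,\dots,A_m)$ lies outside a certain nowhere dense, Lebesgue null subset of $(\mathbb R^{n\times n})^m$.

Then, with $k=k(\varrho)$,
$$\lambda^*(\varrho)=\inf_{A\in\mathcal M}\alpha_k(A).\tag{5}$$
More precisely:

**(i)** For each $\lambda>\inf_{\mathcal M}\alpha_k$ there are a compact $\mathcal K\subset\mathcal M$, a finite $\bar\varrho\le\varrho$ and $C>0$ with the following property. For all small $\mu$, some $(\mu,\bar\varrho)$-slow trajectory in $\mathcal K$ has a period $P\le C/\mu$ and satisfies $\|\Phi(P,0)\|\le e^{\lambda P}$.

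**(ii)** For each compact $\mathcal K\subset\mathcal M$ and $\beta>0$ there is $\mu>0$ such that every $(\mu,\varrho)$-slow trajectory in $\mathcal K$ satisfies
$$\liminf_{t\to\infty}\frac1t\Big(\log\|\Phi(t,0)\|-\int_0^t\alpha_k(A(s))\,ds\Big)\ge-\beta .$$

The second theorem brings in the perturbation $g$.

**Theorem 2.**

**(i)** Let $\mathcal K$ be any compact set of matrices with positive spectral abscissa. There is $c>0$ such that, for all small $\mu$ and every $(\mu,\infty)$-slow trajectory in $\mathcal K$, system (2) has an exponentially growing solution for some $g=\Delta(t)x$ with $\|\Delta(t)\|\le e^{-c/\mu}$.

**(ii)** Suppose $\lambda<0$ in Theorem 1(i), and use the trajectories given there. There is $C'>0$ such that, for all small $\mu$, the bound $|g(t,x)|\le e^{-C'/\mu}|x|+\delta(t)$ implies that every solution of (2) satisfies
$$|x(t)|\le e^{C'/\mu}\Big(e^{\lambda(t-t_0)/2}|x(t_0)|+\sup_{[t_0,t]}\delta\Big).$$

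### 4.1 Discussion of the theorems

Formula (5) says exactly when slow variation is beneficial. It improves on every constant choice of the matrix, by an amount independent of $\mu$, if and only if $\inf\alpha_{k(\varrho)}<\inf\alpha_1$. When $k(\varrho)=n$, it reaches the bound $\inf\operatorname{tr}A/n$ from Liouville's formula, which no trajectory can beat at any speed. We point out three consequences.

- **Slowly varying gains.** Take (3) with $\varrho=0$. Let $k$ be the first gap between the real parts of the closed-loop poles that stays open for all $K\in\mathcal U$, with $k=n$ if there is none. Arbitrarily slow gains in a fixed compact subset of $\mathcal U$ achieve a fixed decay rate if and only if the $k$ rightmost poles have negative sum for some $K\in\mathcal U$. For a scalar gain this can be read from the root locus, whatever the order of the plant.

- **Switched systems.** For finitely many distinct modes, the total variation is comparable to the number of switches. Condition (4) is then an average dwell-time condition [9], with average dwell time of order $1/\mu$ and chatter bound of order $\varrho$. Suppose, for instance, that for each $j<n$ some mode has a conjugate pair of eigenvalues in positions $j,j+1$. Almost every such system can be stabilized with arbitrarily large average dwell time as soon as one mode has negative trace.

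- **The criterion of [11].** There $\varrho$ affects only the constants in the stability estimate. Here it selects the rate, from a list of at most $n$ values. (A dependence of worst-case stability on the chatter bound is exhibited in [6].) Also, the benefit in (5) stays of order one while the mean variation tends to zero. It therefore cannot be detected by adding to $\int\alpha_1(A)\,dt$ a term, signed or not, that is bounded by a fixed multiple of $\int\|dA\|$. This applies to the integral of a matrix measure of $\dot A$, which is suggested in [11].

Some nondegeneracy is needed for (5). For the two modes $\operatorname{diag}(1,-3)$ and $\operatorname{diag}(1,1)$ we have $k=2$ and $\min\alpha_2=-1$, yet every trajectory has rate $1$.

### 4.2 Proof of Theorem 1

The proof is organized around two properties of an index $j<n$.

**Exchange.** A *loop at $A_*$* of duration $\tau$ is a trajectory on $\mathbb R$ that equals $A_*$ outside $[0,\tau)$. We call $j$ *exchangeable* if, for each $A_*\in\mathcal M$, there are a compact $\mathcal K\subset\mathcal M$, a finite $\bar\varrho\le\varrho$ and $C_1>0$ with the following property. For all small $\mu$ and all $j$-pairs $(E,F)$, some $(\mu,\bar\varrho)$-slow loop at $A_*$ in $\mathcal K$, of duration $\tau\le C_1/\mu$, satisfies $\Phi(\tau,0)E\cap F\neq\{0\}$.

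**Separation.** If $A$ has a gap at $j$, write $x^+=\Pi_j(A)x$ and $x^-=x-x^+$, and define the cones
$$\mathcal C^+_\epsilon(A)=\{x:|x^-|<\epsilon|x^+|\},\qquad \mathcal C^-_\epsilon(A)=\{x:|x^+|<\epsilon|x^-|\}.$$
We say that $j$ *separates* a compact set $\mathcal K$ *up to* $\varrho'\in[0,\infty]$ if two conditions hold. All matrices of $\mathcal K$ have a gap at $j$. Moreover, for some $\epsilon\in(0,1)$, no trajectory in $\mathcal K$ on any interval $[0,T]$ with variation at most $\varrho'$ carries a vector of $\mathcal C^+_\epsilon(A(0))$ into $\mathcal C^-_\epsilon(A(T))$.

Steps 1 and 2 derive (i) and (ii) from these properties. Steps 3 and 4 verify the properties in cases (a) and (b). Formula (5) follows at once from (i) and (ii).

**Step 1: if all $j<k$ are exchangeable, then (i) holds.**

Choose $A_*\in\mathcal M$ with $\alpha_k(A_*)<\lambda$. If $k=1$, the constant trajectory $A_*$ suffices. Otherwise take $\mathcal K,\bar\varrho,C_1$ valid for all $j<k$.

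Start from the numbers $p_0=0$ and $p_i=i\alpha_i(A_*)$, $1\le i\le k$. Apply the updates
$$p_j\leftarrow\tfrac12(p_{j-1}+p_{j+1})$$
cyclically for $j=1,\dots,k-1$. The errors $p_i-i\alpha_k(A_*)$ vanish at $i=0$ and $i=k$. By induction on $j$, one sweep leaves the $j$th error no larger in modulus than $1-2^{-j}$ times the previous maximum. Hence $p_1\to\alpha_k(A_*)$. Fix a finite sequence of updates, at indices $j_0,\dots,j_{N-1}$, after which $p_1<\lambda$. Let $p^{(l)}$ be the values after $l$ updates.

Let $T=R/\mu$, where $R\ge\bar\varrho$ is a large constant, and define
$$M_0=e^{TA_*},\qquad M_{l+1}=M_lG_lM_l .$$
Here $G_l$ is the transition matrix of an exchange loop for the $j_l$-pair that Lemma 3 assigns to $M_l$. Gelfand's formula gives $S_i(M_0)\le Tp_i^{(0)}+r(T)$ with $0\le r(T)=o(T)$. Moreover,
$$S_i(G_l)+\log2\le D:=nLC_1/\mu+\log2 .$$
Use Lemma 3 for $i=j_l$, and use $S_i(M_{l+1})\le2S_i(M_l)+S_i(G_l)$ for the other indices. Induction on $l$ gives
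$$S_i(M_l)\le2^l\big(Tp_i^{(l)}+r(T)\big)+(2^l-1)D,\qquad0\le i\le k.\tag{6}$$

The matrix $M_N$ is produced by $2^N$ rests of length $T$ at $A_*$, separated by loops. Its total duration $P$ satisfies $2^NT\le P\le2^NT(1+C_1/R)$. By (6), as $\mu\to0$,
$$\frac{\log\|M_N\|-\lambda P}{2^NT}\le p_1^{(N)}-\lambda+\frac{(nL+|\lambda|)C_1}{R}+o(1).$$
Fix $R$ so large that the right side is negative for small $\mu$. Then $P=O(1/\mu)$ and $\|M_N\|\le e^{\lambda P}$.

Repeat this trajectory periodically. An interval $[a,b]$ that meets $q\ge1$ loops contains at least $q-1$ full rests. Since $\mu T\ge\bar\varrho$, its variation is at most
$$\mu\big(b-a-(q-1)T\big)+q\bar\varrho\le\mu(b-a)+\bar\varrho .$$
This proves (i).

**Step 2: separation implies (ii).**

For $k=n$, (ii) follows from Liouville's formula. Let $k<n$, and suppose that $k$ separates $\mathcal K$ up to $\varrho'$, where
$$\varrho'>\varrho\qquad\text{or}\qquad\varrho'=\varrho\in\{0,\infty\}.\tag{7}$$
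Let $\epsilon$ be the corresponding cone width.

On a $k$-dimensional subspace that avoids $\mathcal C_\epsilon^-(A)$, we have $|\Pi_k(A)x|\ge\epsilon|x|/2$. Since $\Pi_k(A)$ commutes with $e^{TA}$, the latter multiplies $k$-volume on this subspace by at least
$$\Big(\frac{\epsilon}{2\|\Pi_k(A)\|}\Big)^ke^{kT\alpha_k(A)}.$$
Fix $T$ so large that this exceeds $e^{kT(\alpha_k(A)-\beta/4)}$ for all $A\in\mathcal K$. By (1), we may also assume that $e^{TA}$ maps every nonzero vector outside $\mathcal C_\epsilon^-(A)$ into $\mathcal C^+_{\epsilon/2}(A)$.

Call a window $[t,t+T]$ *quiet* if the variation on it is at most $\eta$. On a quiet window,
$$\|\Phi(t+T,t)-e^{TA(t)}\|\le\eta Te^{LT}.$$
The functions $\Pi_k$ and $\alpha_k$ are uniformly continuous on $\mathcal K$. So we can fix $\eta>0$ such that, on every quiet window, $\Phi(t+T,t)$ has two properties:

- it maps every nonzero vector outside $\mathcal C^-_\epsilon(A(t))$ into $\mathcal C^+_\epsilon(A(t+T))$;
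- on every $k$-dimensional subspace that avoids $\mathcal C^-_\epsilon(A(t))$, it multiplies volume by at least $\exp\big(k\int_t^{t+T}(\alpha_k(A(s))-\beta/2)\,ds\big)$.

Now take a $(\mu,\bar\varrho)$-slow trajectory in $\mathcal K$ with $\mu T\le\eta/2$. Here $\bar\varrho=\varrho$ if $\varrho$ is finite, and $\bar\varrho$ is any finite number otherwise. Cut time into the windows $[iT,(i+1)T]$. At most $(\mu t+\bar\varrho)/\eta$ of those contained in $[0,t]$ are not quiet.

A run of $q$ consecutive non-quiet windows satisfies $q\eta\le\mu qT+\bar\varrho$, so $q\le2\bar\varrho/\eta$. Its variation is therefore at most $\bar\varrho(1+2\mu T/\eta)$. By (7), this is at most $\varrho'$ once $\mu$ is below a bound that does not depend on the trajectory.

Follow the subspace $E_k(A(t_1))$ from the start $t_1$ of the first quiet window. Whenever its image avoids $\mathcal C^-_\epsilon$ at the start of a quiet window, its nonzero vectors lie in $\mathcal C^+_\epsilon$ at the end of that window. By separation, the image then avoids $\mathcal C^-_\epsilon$ at the start of the next quiet window. The volume estimate thus applies on all quiet windows.

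On any other window the volume is multiplied by at least $e^{-kLT}$, while $\alpha_k\le L$. Since a matrix $M$ multiplies $k$-volume by at most $\|M\|^k$, we obtain
$$\log\|\Phi(t,0)\|\ge\int_0^t\alpha_k(A(s))\,ds-\Big(\frac\beta2+\frac{2LT\mu}{\eta}\Big)t-O(1).$$
This gives (ii) for small $\mu$.

**Step 3: case (a).**

*Every $\varrho$-passable $j$ is exchangeable.* Suppose first that some $A'\in\mathcal M$ has no gap at $j$. Travel from $A_*$ to $A'$, and later back, along a fixed Lipschitz path at speed at most $\mu$. This takes time $O(1/\mu)$. Let $Q_1$ and $Q_2$ be the transition matrices of the two trips.

Between the trips, insert a realization of the chain of Lemma 2(2) for the pair $(Q_1E,Q_2^{-1}F)$, with $\epsilon=\mu/C_{A'}$. The resulting loop is $\mu$-Lipschitz, lasts $O(1/\mu)$, and carries a nonzero vector of $E$ into $F$.

Otherwise the gap is persistent, and we fix a $j$-connection from $A'$ to $A''$ with variation $\bar\varrho<\varrho$. It carries some nonzero $v\in E_j(A')$ to some $w\in F_j(A'')$. Let $Q_1$ and $Q_2$ belong to slow trips from $A_*$ to $A'$ and from $A''$ to $A_*$. Between them insert, in order:

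1. a realized chain at $A'$ from $Q_1E$ to $v$;
2. the connection;
3. a realized chain at $A''$ from $w$ to $Q_2^{-1}F$.

The chains come from Lemma 2(1), with $\epsilon$ a small multiple of $\mu$. This loop is $(\mu,\bar\varrho)$-slow and lasts $O(1/\mu)$.

In both constructions, for small $\mu$, the loop stays in a fixed compact subset of $\mathcal M$. That subset consists of the paths, the connection if one is used, and small closed balls given by Assumption 2.

*If $k=k(\varrho)<n$, then $k$ separates every compact $\mathcal K\subset\mathcal M$ up to some $\varrho'$ satisfying (7).* The gap at $k$ is persistent. If $\varrho=0$, take $\varrho'=0$. Only constant trajectories occur, and (1) gives separation.

If $0<\varrho<\infty$, then $\varrho_k>\varrho$ because thresholds are excluded, and we take $\varrho'\in(\varrho,\varrho_k)$. If $\varrho=\infty$, there is no $k$-connection, and we take $\varrho'=\infty$.

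Suppose separation fails. Then there are trajectories $A^\nu$ in $\mathcal K$, with variation at most $\varrho'$, that carry
$$x^\nu\in\mathcal C^+_{1/\nu}(A^\nu(0))\quad\text{to}\quad y^\nu\in\mathcal C^-_{1/\nu}(A^\nu(T_\nu)).$$
Along a subsequence, their initial and final values converge to $A',A''\in\mathcal K$. Put
$$v^\nu=e^{-A'}\Pi_k(A')x^\nu\in E_k(A'),\qquad w^\nu=e^{A''}(I-\Pi_k(A''))y^\nu\in F_k(A'').\tag{8}$$
By continuity of $\Pi_k$, the pairs $(v^\nu,x^\nu)$ and $(y^\nu,w^\nu)$ are $o(1)$-chains of length one at $A'$ and $A''$.

Realize these chains and attach them to the two ends of $A^\nu$ by jumps of size $o(1)$. For large $\nu$ the result is a $k$-connection in $\mathcal M$, with variation at most $\varrho'+o(1)$. This contradicts $\varrho'<\varrho_k$ when $\varrho$ is finite, and the absence of connections when $\varrho=\infty$. Case (a) is proved.

**Step 4: case (b).**

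A finite set allows no small corrections. We recover them by dilating the set and switching rapidly for a bounded time.

For $\mathbf A=(A_1,\dots,A_m)$, let $\mathcal B=\operatorname{span}\{A_l-A_i\}$. Call $\mathbf A$ *regular* if $\mathcal B$ couples each $A_i$. The non-regular tuples form a closed set, since limits of unit eigenvectors are eigenvectors. They also form a null set. Indeed, fix $A_i$ with simple spectrum and $l\ne i$. Each of the $n^2$ equations $w^*(A_l-A_i)v=0$ then confines $A_l$ to a proper affine subspace.

For $j<n$, let $\mathcal X_j$ be the set of tuples with the following property. For every $j$-pair $(E,F)$ there are $x\in E$, $z\in F\setminus\{0\}$, $r>0$ and a finite sequence of modes, with nonnegative durations that depend continuously on $\theta\in\mathbb R^n$, $|\theta|\le r$, whose transition matrix $\Phi^\theta$ satisfies
$$|\Phi^\theta x-z-\theta|<r\qquad\text{for all }|\theta|\le r.\tag{9}$$

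Brouwer's theorem, applied to $\theta\mapsto\theta+z-\Phi^\theta x$, then gives $\Phi^\theta x=z$ for some $\theta$. Inequality (9) persists under small changes of $\mathbf A$, $x$ and $z$. The set of $j$-pairs is compact, so finitely many switching families serve all pairs and all nearby tuples. Consequently $\mathcal X_j$ is open. Also, $j$ is exchangeable for every $\mathbf A\in\mathcal X_j$, because the durations and the numbers of switches are bounded.

Let $\bar A=\frac1m\sum_iA_i$. For $d>0$, define the dilated tuple $\mathbf A^{(d)}$ by
$$A_i^{(d)}=\bar A+d(A_i-\bar A).$$

**Claim.** If $\mathbf A$ is regular and $j$ does not separate $\{A_1,\dots,A_m\}$ up to $\infty$, then $\mathbf A^{(d)}\in\mathcal X_j$ for every $d>1$.

To prove this, fix $d>1$ and a $j$-pair $(E,F)$. Each $A_i$ is a convex combination of the dilated modes with strictly positive weights. The same holds for $A_i+B$ when $B\in\mathcal B$ is small, and the weights can be chosen affine in $B$. Thus, for small $\epsilon$, realized $\epsilon$-chains at the modes $A_i$ stay in the convex hull $\mathcal H$ of $\mathbf A^{(d)}$.

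There is a trajectory in $\mathcal H$ that carries some nonzero $x\in E$ to some $y\in e^{-A_1}F$. If a mode has no gap at $j$, this is Lemma 2(2). Otherwise, construction (8), with $j$ in place of $k$, gives a trajectory in $\mathcal H$ that carries a nonzero vector of $E_j(A')$ into $F_j(A'')$, for some modes $A',A''$. Lemma 2(1) extends it at both ends.

Put $z=e^{A_1}y\in F$. By Lemma 1, we can append one unit step near $A_1$ that carries $y$ to $z+\theta$, continuously for $\theta$ in a small ball $|\theta|\le r$. We now have trajectories
$$A^\theta(t)=\sum_lu_l(t,\theta)A_l^{(d)},\qquad 0\le t\le\tau,$$
which carry $x$ to $z+\theta$. Their convex weights $u_l(\cdot,\theta)$ depend continuously on $\theta$ in $L^1$.

Divide $[0,\tau]$ into equal intervals of length $h$. On each interval, activate the dilated modes in turn, mode $l$ for a time equal to the integral of $u_l$ over that interval. These durations are continuous in $\theta$. The primitives of the switched trajectory and of $A^\theta$ differ by $O(h)$. Integration by parts in the variation of constants formula shows that their transition matrices differ by $O(h)$, uniformly in $\theta$. Hence (9) holds for small $h$, and the claim follows.

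Now consider
$$\mathcal N_j=\{\mathbf A\notin\mathcal X_j:\ \mathbf A^{(d)}\in\mathcal X_j\text{ for all }d>1\}.$$
This set is Borel, since requiring $\mathbf A^{(d)}\in\mathcal X_j$ for all $d$ in a compact interval is an open condition. It lies in the boundary of the open set $\mathcal X_j$, so it is nowhere dense. It meets each ray $\{\mathbf A^{(d)}:d>0\}$ at most once. By Fubini's theorem, in polar coordinates for $(A_i-\bar A)_i$, it is null.

Take the exceptional set to be the union of the $\mathcal N_j$ and the non-regular tuples. Outside it, for each $j<n$, either $j$ separates $\mathcal M$ up to $\infty$ or $\mathbf A\in\mathcal X_j$.

In the first alternative, $j$ is not $\infty$-passable. In the second it is: if the gap is persistent, an exchange loop at $A_1$ for the pair $(E_j(A_1),F_j(A_1))$ yields a connection. Therefore all $j<k(\infty)$ are exchangeable, and $k(\infty)$ separates unless it equals $n$. Steps 1 and 2 complete the proof. ∎

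### 4.3 Proof of Theorem 2

**(i)** Fix $0<a<\min_{\mathcal K}\alpha_1$. For $A\in\mathcal K$, choose $a'\in(a,\alpha_1(A))$ different from all $a_i(A)$. Take the difference of quadratic Lyapunov functions on the unstable and stable subspaces of $A-a'I$. This gives a symmetric $Q$ with a positive eigenvalue and
$$A^\top Q+QA\succ2a'Q .$$
The inequality persists near $A$. While a trajectory stays in that neighborhood, a positive value of $x^\top Qx$ grows at least like $e^{2a't}$. A finite cover of $\mathcal K$ and its Lebesgue number give $\eta>0$ and $c_0\in(0,1]$ such that
$$\int_s^t\|dA\|\le\eta\quad\Longrightarrow\quad\|\Phi(t,s)\|\ge c_0e^{a(t-s)} .$$

Choose $q\in(0,1)$ with $(1-q)a-qL\ge a/2$. Set $T=q\eta/\mu$, which exceeds $1$ for small $\mu$. The windows $[iT,(i+1)T]$ with variation above $\eta$ have upper density at most $q$. Writing $\Phi_i=\Phi((i+1)T,iT)$, we get
$$\liminf_{N\to\infty}\frac1{NT}\sum_{i<N}\log\|\Phi_i\|\ge\frac a2+\frac{\log c_0}{T}.\tag{10}$$

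We now use Millionshchikov's rotation argument [13]. Let $\gamma=e^{-aT/4}$. Given the state $x\neq0$ at time $s=iT$, choose a leading unit right singular vector $u$ of $\Phi_i$ with $u^\top x\ge0$. Continue the solution by
$$\xi(t)=\Phi(t,s)\big(x+\gamma\min\{t-s,1\}|x|u\big),\qquad s\le t\le s+T.$$
On $[s,s+1]$ we have $|\dot\xi-A\xi|\le\gamma e^L|x|$ and $|\xi|\ge e^{-L}|x|$. On the rest of the window, $\dot\xi=A\xi$. So $\dot\xi=(A+\Delta)\xi$ with $\Delta=(\dot\xi-A\xi)\xi^\top/|\xi|^2$, and $\|\Delta\|\le\gamma e^{2L}$.

Also $|\xi(s+T)|\ge\gamma\|\Phi_i\||x|$. By (10), $\xi$ grows at rate at least $a/4+T^{-1}\log c_0$, which is positive for small $\mu$. This proves (i) with $c=aq\eta/8$.

**(ii)** Periodicity gives $\|\Phi(t,s)\|\le\Gamma e^{\lambda(t-s)}$ with $\Gamma=e^{2(L+|\lambda|)P}=e^{O(1/\mu)}$. If $|g|\le\frac{|\lambda|}{2\Gamma}|x|+\delta(t)$, variation of constants and Grönwall's inequality yield
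$$|x(t)|\le\Gamma e^{\lambda(t-t_0)/2}|x(t_0)|+\frac{2\Gamma}{|\lambda|}\sup_{[t_0,t]}\delta .$$
A sufficiently large $C'$ gives the statement. ∎

## 5 Two examples

**A slowly varying scalar gain.** For $n\ge2$, consider
$$y^{(n)}+b_1y^{(n-1)}+\dots+b_ny=-\kappa(t)y,\qquad\kappa(t)\in\mathbb R .$$
This has the form (3). As $\kappa\to\pm\infty$, the poles divided by $|\kappa|^{1/n}$ tend to the $n$th roots of $\mp1$. For $0<j<n$, the numbers $e^{\pm i\pi j/n}$ are $n$th roots of $(-1)^j$, and they occupy positions $j$ and $j+1$ in the order of real parts. So for a large gain of the appropriate sign, a conjugate pair of poles occupies these positions.

No gap is therefore persistent, and
$$\lambda^*(\varrho)=-b_1/n\qquad\text{for all }\varrho\in[0,\infty].$$
Gains with arbitrarily small derivative stabilize this plant exponentially if and only if $b_1>0$.

For instance, $s^3+s^2-s+\kappa$ has a root in the open right half-plane for every $\kappa$, because one of its coefficients is negative. Nevertheless, every rate above $-1/3$ is attained by uniformly bounded periodic gains with $|\dot\kappa|\le\mu$, for every $\mu>0$. By Theorem 2, on a fixed and sufficiently large gain interval, the best robustness margin is $e^{-\Theta(1/\mu)}$.

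**A full staircase.** Let $\mathcal M$ consist of the symmetric $3\times3$ matrices with
$$a_1\in(5,6),\qquad a_2\in(3,4),\qquad a_3\in(-11,-10).$$
This set is open and connected in the space of symmetric matrices. That space couples each $A\in\mathcal M$: the eigenvectors $v,w$ can be taken real, and $B=vw^\top+wv^\top$ gives $w^\top Bv>0$. Both assumptions hold, and both gaps are persistent.

Along a nonzero solution, the Rayleigh quotient $q=x^\top Ax/|x|^2$ satisfies
$$\dot q=2\Big(\frac{|Ax|^2}{|x|^2}-q^2\Big)+\frac{x^\top\dot Ax}{|x|^2}\ge-\|\dot A\| .$$
At a jump, $q$ falls by at most the size of the jump. Hence a $j$-connection has variation at least $a_j(A(0))-a_{j+1}(A(T))$. Conversely, one jump that swaps the $j$th and $(j+1)$th eigenvectors is a $j$-connection of variation $a_j-a_{j+1}$.

It follows that $\varrho_1=1$ and $\varrho_2=13$, and (5) gives
$$\lambda^*(\varrho)=\begin{cases}5,&0\le\varrho<1,\\4,&1<\varrho<13,\\-1,&13<\varrho\le\infty.\end{cases}$$
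Every frozen matrix has abscissa above $5$. Stabilization with arbitrarily small mean variation is possible when $\varrho>13$, and impossible within any compact part of $\mathcal M$ when $\varrho<13$.

## 6 Discussion and conclusion

For the two classes of matrix sets in Theorem 1, we have answered the slow-limit form of the question raised in [11]. Slow variation can average the leading real parts of the frozen eigenvalues up to the first gap that it cannot cross, and it can do no more. When all frozen matrices have positive abscissa, stability gained in this way necessarily has a margin that is exponentially small in $1/\mu$.

Several points remain open:

- At a finite positive threshold, we only know from monotonicity that $\lambda^*$ lies between its two one-sided limits.
- When $\lambda^*(\varrho)=0$, we do not decide whether stabilization is possible at a rate that vanishes with $\mu$.
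- For finite sets of modes, the exceptional tuples and the case of a prescribed chatter bound are not covered.
- Computing the thresholds $\varrho_j$ is an optimal control problem in general, and the best constant in the exponent of Theorem 2 is unknown.

## Appendix A. Proof of Lemma 1

By homogeneity, assume $|x|=1$. The derivative at $B=0$ of the map $B(\cdot)\mapsto e^{-A}\xi(1)$ is
$$B(\cdot)\mapsto\int_0^1e^{-tA}B(t)e^{tA}x\,dt .$$
We show that it maps the smooth $\mathcal B$-valued functions vanishing at $0$ and $1$ onto $\mathbb R^n$. If not, some $y\ne0$ satisfies
$$y^\top e^{-tA}Be^{tA}x=0\tag{11}$$
for all $B\in\mathcal B$ and $t\in[0,1]$. By analyticity, (11) holds for all complex $t$.

Choose $\zeta\in\mathbb C$ such that the numbers $\operatorname{Re}(\zeta\lambda)$ are distinct for distinct eigenvalues $\lambda$ of $A$. Consider the Jordan expansion of $e^{s\zeta A}x$ as $s\to+\infty$. Divided by its dominant scalar factor $s^pe^{s\zeta\lambda}$, it converges to a right eigenvector $v$. In the same way, $y^\top e^{-s\zeta A}$ divided by a scalar factor converges to $w^*$ for a left eigenvector $w$. Then (11) gives $w^*Bv=0$ for all $B\in\mathcal B$, which contradicts coupling.

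We can thus choose $n$ such smooth functions on whose span the derivative is invertible. The inverse function theorem, with $x$ as a parameter, gives coefficients that are smooth in $z$ and of size $O(|z|)$, uniformly for nearby $x$. A finite cover of the unit sphere gives $\epsilon_A$ and $C_A$. ∎

## Appendix B. Proof of Lemma 2

All constants depend only on $A$. It suffices to construct $O(\epsilon)$-chains of length $O(1/\epsilon)$. Chains can be multiplied by nonzero scalars. For $\epsilon\le1/2$, an $\epsilon$-chain at $-A$ read backwards is an $O(\epsilon)$-chain at $A$.

**Part 1.** Write $\Pi=\Pi_j(A)$, and let $U:\mathbb R^j\to E$ be an isometry. Raise to $\epsilon$ those singular values of $\Pi U:\mathbb R^j\to E_j(A)$ that are smaller than $\epsilon$. This gives $W:\mathbb R^j\to E_j(A)$ with
$$\|W\|\le\epsilon,\qquad\|(\Pi U+W)^{-1}\|\le1/\epsilon .$$
Put $N=\lceil1/\epsilon\rceil$ and $u=(\Pi U+W)^{-1}e^{-NA}v$, and define
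$$x_0=Uu,\qquad x_i=e^{iA}(U+W)u\quad(0<i<N),\qquad x_N=v .$$
The first step has relative error at most $\epsilon$, and the intermediate steps are exact. By (1),
$$|e^Ax_{N-1}-v|=|e^{NA}(I-\Pi)Uu|\le C\epsilon^{-1}e^{-cN}|v| ,$$
so the last step has relative error $o(\epsilon)$. The second chain is obtained by time reversal, since $F_j(A)=E_{n-j}(-A)$.

**Part 2.** Subtracting a multiple of $I$ from $A$ only rescales the terms of a chain. We may therefore assume $a_j(A)=a_{j+1}(A)=0$. Let $V^+,V^0,V^-$ be the unstable, center and stable subspaces. Then $\dim V^+<j$ and $\dim V^-<n-j$.

By a dimension count, $E$ contains a unit vector $x=x^0+x^-$ with $x^0\in V^0$ and $x^-\in V^-$. In the first step, change $x^0$ within $V^0$ by at most $\epsilon$, so that its norm is at least $\epsilon$. Follow $e^A$ for $N=\lceil1/\epsilon\rceil$ steps, and discard the stable component in the last one. The relative error of that step is $O(\epsilon^{-1}e^{-cN})=o(\epsilon)$.

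This is a chain from $E$ to some nonzero $v\in V^0$. Time reversal gives a chain from some nonzero $w\in V^0$ to $F$. It remains to join a nonzero multiple of $v$ to a nonzero multiple of $w$.

Let $h=\lceil1/\epsilon\rceil$ and $H=12nh$, and put $v_t=e^{tA}v$ and $w_t=e^{(t-H)A}w$. On $V^0$, the semisimple part of $A$ generates a bounded group that commutes with the nilpotent part $Z$. Hence $|v_t|^2$ and $|w_t|^2$ are within constant factors of the polynomials $|e^{tZ}v|^2$ and $|e^{(t-H)Z}w|^2$.

Together these polynomials have fewer than $4n$ complex roots. Split $[0,H)$ into $4n$ intervals of length $3h$. One of them contains the real part of no root. On its middle third $J$, the distance to each root varies by a factor of at most $2$, so each polynomial varies by a factor of at most $4^n$. After rescaling $v$ and $w$, we have
$$c\le|v_t|,\,|w_t|\le C\qquad(t\in J).$$

Replacing $w$ by $-w$ if necessary, we have $v_i^\top w_i\ge0$ for at least $h/2$ integers $i\in J$. Let $\phi_i$ rise from $\phi_0=0$ to $\phi_H=1$, with equal increments $\phi_{i+1}-\phi_i\le2/h$ at these integers and no increments elsewhere. Set
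$$x_i=(1-\phi_i)v_i+\phi_iw_i .$$
Then
$$e^{-A}x_{i+1}-x_i=(\phi_{i+1}-\phi_i)(w_i-v_i).$$
Whenever the increment is nonzero, this vector has norm at most $4C/h$, while $|x_i|\ge c/2$. For small $\epsilon$, all $x_i$ are therefore nonzero, and they form an $O(\epsilon)$-chain of length $H=O(1/\epsilon)$ from $v$ to $w$. ∎
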